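# Action Models without Boundaries: Exact Analytic Imitation of Finite-State Actions and Its Sharp Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A slow action can be modeled as a latent variable that receives fresh randomness only at a few boundaries. In the Hierarchical Action Learning (HAL) model of Huang et al., the transitions between boundaries are deterministic but unknown. We show that this freedom limits what can be identified. For every irreducible aperiodic finite-state action chain, with continuous positive visual transition densities on a compact space, we construct a real-analytic model with a one-dimensional action. It has exactly the same video law for **every** placement of its boundaries, including none. We then determine how chaotic a boundary-free imitation must be. For actions with mean duration $D$, switching hazard $O(1/D)$ and fixed distinct visual dynamics, the infimum of the sum of positive Lyapunov exponents, over all latent dimensions, is $(\log D+O(\log\log D))/D$. For continuous actions, we give two models that satisfy HAL's two-frame injectivity conditions and share their boundaries and video law, yet have independent actions. Finally, a stay-or-redraw process with memoryless emissions has a smooth expanding imitation on the circle exactly when it has finitely many distinct actions.

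## 1. Introduction

Weakly-supervised action segmentation must locate action boundaries without frame-level labels, so it relies on priors. A common prior says that actions change more slowly than appearance.

HAL [1] gives this prior a causal form. A latent action drives a visual process. The action makes a stochastic transition at a boundary, and between boundaries it passes through *pseudo-states* under an unknown deterministic map. Since that map adds no information, all pseudo-states of a segment count as one action. Under operator and invertibility conditions, Huang et al. state that the action is identifiable up to an invertible transformation.

For segmentation one would like more: that the video determines which transitions are stochastic, at least when actions are slow. It is classical that a discontinuous map can store future randomness in the digits of its state [8]. HAL, however, asks for smooth maps and continuous densities, and smoothing a discontinuous model normally changes its law. One might therefore hope that regularity restores identifiability.

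We show that even analyticity does not. Our results assume continuous positive visual transition densities on a compact space.

- **Boundaries can be placed anywhere** (Theorem 1). Every irreducible aperiodic finite-state action model has an exact analytic imitation on the circle, whose video law does not depend on its boundary set.
- **The cost is sharp** (Theorem 2). Suppose the visual dynamics are fixed and distinct, and the switching hazard is $O(1/D)$. Removing all boundaries requires a total positive Lyapunov exponent of $(1-o(1))\log D/D$ in any dimension, and $(1+o(1))\log D/D$ suffices in dimension one. Slower actions are thus cheaper to imitate.
- **Injectivity does not identify the action** (Theorem 3). Two models on the torus, both with invertible transitions and injective two-frame operators, explain the same video by independent actions.
- **Finiteness is needed** (Theorem 4). For stay-or-redraw actions with memoryless emissions, a smooth expanding imitation on the circle exists only when there are finitely many distinct actions.

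## 2. Related Works

### 2.1 Causal Representation Learning

Operator methods identify latent models from a few measurements [2], including models with dependent observations [3, 4]. CHiLD [5] applies them to temporal hierarchies. CtrlNS [6] uses sparse transitions, and Balsells-Rodas et al. [7] identify switching models with analytic Gaussian dynamics. These results restrict the competing models through injectivity, a finite number of regimes, or a parametric noise family. We study competitors with a continuous action and an unknown deterministic transition, as admitted by HAL's generative process. Theorem 3 builds on the classical ambiguity between lagged response and serially correlated input [15].

### 2.2 Deterministic Models of Random Processes

Kalman [8] realized finite Markov chains by piecewise linear maps. Ornstein and Weiss [9] and Werndl [10] studied observational equivalence between deterministic and random systems. Their equivalences use measurable observation functions or hold up to a prescribed error. To our knowledge, no earlier result gives exact equivalence for all chains of Theorem 1 with an analytic map, invariant density and observation kernel, or determines the least expansion that this requires.

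Our construction is closest to that of Slipantschuk, Bandtlow and Just [11]. They prescribe an eigenfunction of a transfer operator and solve for the two inverse branches in an explicit case. We solve a matrix version of their equation, with freedom to choose the functions and the number of branches. We also use invariant cones, as in [12, 13], and the principle of common information [14, 18].

## 3. Preliminaries

### 3.1 Data Generation Process

HAL's mixing function $x_t=g(v_t)$ is invertible and noiseless, so we identify frames with visual variables. Frames lie in a product $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$ of compact metric spaces, with a product probability measure $\nu$ of full support.

A *visual kernel* is a continuous positive transition density $K(x,x')$ with respect to $\nu$. It is *factorized* if it is a product $\prod_lK^l(x,x'_l)$ of coordinate transition densities. This expresses HAL's independent visual noises. Taking $n=1$ removes the restriction.

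**Definition 1 (Augmented Model).** An augmented model consists of:

- a compact metric action space with a probability measure $\mu$;
- a map $F$ and a Markov kernel $R$, both preserving $\mu$;
- visual kernels $K_c$ that depend continuously on the action $c$.

Given a *boundary set* $\mathcal B\subseteq\{2,3,\dots\}$, draw $c_1\sim\mu$ and $x_0\sim\nu$ independently, and let

$$
c_t\sim R(c_{t-1},\cdot)\ \ (t\in\mathcal B),\qquad c_t=F(c_{t-1})\ \ (t\notin\mathcal B),\qquad x_t\sim K_{c_t}(x_{t-1},\cdot).
$$

The model is *boundary-free* when $\mathcal B=\varnothing$.

In a *finite-state model*, the action $s_t$ is a stationary irreducible aperiodic Markov chain on $k\ge2$ states. It has transition matrix $P$, stationary law $\pi$ and entropy rate $h=-\sum_{i,j}\pi_iP_{ij}\log P_{ij}$. Frames follow $x_t\sim K_{s_t}(x_{t-1},\cdot)$, starting from an independent $x_0\sim\nu$.

Our main example is a *segmental model*. Its state $(a,j)$ consists of a label $a$ in a finite set $U$ and an age $j\le j_{\max}$. Its visual kernel depends only on $a$. With probability $\lambda(a,j)<1$, called the *hazard*, the state jumps to $(a',1)$, where $a'$ is drawn from an irreducible transition matrix with zero diagonal. Otherwise it moves to $(a,\min(j+1,j_{\max}))$.

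We require $\lambda(a,j_{\max})>0$. Earlier hazards may vanish, so minimum durations are allowed. The stationary probability of a label change is $1/D$, where $D$ is the *mean duration*.

### 3.2 Problem Statement

One model *imitates* another if the two give the same law to the entire video $(x_t)_{t\ge0}$. We ask which boundary sets an imitation can have, and what it costs to have none.

For a $C^1$ map $F$ of a compact manifold, let $\chi(F)$ be the $\mu$-average of the sum of its positive Lyapunov exponents. For an expanding map of $\mathbb T=\mathbb R/\mathbb Z$ with Lebesgue measure, $\chi(F)=\int\log|F'|$. Let $\chi^*$ be the infimum of $\chi(F)$ over all boundary-free $C^1$ imitations of the true model. The dimension, the invariant measure and the visual kernels of the imitation are arbitrary.

## 4. Approach

We reduce the video to a finite-alphabet process and then realize that process on the circle. Write $\Delta_m$ for the probability simplex, $\Delta_m^\circ$ for its relative interior, and $e_i$ for its vertices.

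### 4.1 Symbol Sources

Each frame is split into $n$ *phases*, one per coordinate. Phase superscripts are read modulo $n$.

**Definition 2 (Symbol Source).** A source consists of nonnegative $m\times m$ matrices $M_b^l$, for symbols $b\in[k]$, and vectors $\pi^l\in\Delta_m$. The matrix $M^l=\sum_bM_b^l$ has unit column sums, and $M^l\pi^{l+1}=\pi^l$. The law of the source is

$$
\Pr(b_1,\dots,b_T)=\mathbf 1^\top M^1_{b_1}\cdots M^T_{b_T}\pi^{T+1}.\tag{1}
$$

The source is *positive* if all its matrix entries are positive.

Each phase has a piecewise linear *skeleton*, as in [8]. Cut $[0,1)$ into consecutive arcs $I_i^l$ of lengths $\pi_i^l$. Cut $I_i^l$ into consecutive pieces of lengths $M^l_{ij}\pi_j^{l+1}$, and map piece $j$ increasingly and affinely onto $I_j^{l+1}$. Let $d^l$ be the mean distance on $\mathbb T$ between a uniform point and its image, and put

$$
h^l=-\sum_{i,j}\pi_j^{l+1}M^l_{ij}\log M^l_{ij}.
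$$

Both quantities are continuous in $(M^l,\pi^{l+1})$.

### 4.2 Realization on the Circle

**Lemma 1 (Positive Realization).** *Suppose all sufficiently long products $M^l_bM^{l+1}_{b'}\cdots$ are entrywise positive. Then there are positive sources with the same law whose values $h^l,d^l$ are arbitrarily close to the original ones.*

For a circle map $F$ with $F'>1$ and a transition density $R$, define

$$
\mathcal Lf(y)=\sum_{F(u)=y}\frac{f(u)}{F'(u)},\qquad \mathcal Rf(y)=\int f(u)R(u,y)\,du.
$$

**Lemma 2 (Analytic Realization).** *Fix a positive source and $\varepsilon>0$. For each phase there exist the following real-analytic objects:*

- *a circle map $F_l$ with $F_l'>1$ and a transition density $R_l>0$, both preserving Lebesgue measure;*
- *functions $w^l:\mathbb T\to\Delta_k^\circ$ and $q^l:\mathbb T\to\Delta_m$, with $\int q^l=\pi^l$.*

*They satisfy*

$$
\mathcal L_l(w^l_bq^l)=\mathcal R_l(w^l_bq^l)=M_b^lq^{l+1}\quad\text{for all }b.\tag{2}
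$$

*Moreover, $\int\log F_l'\le h^l+\varepsilon$ and $\int\operatorname{dist}(F_lu,u)\,du\le d^l+\varepsilon$.*

**Intuition.** Equation (2) says that the deterministic and stochastic transitions act identically on every density that observations can produce. To obtain it, we join the branches of the skeleton by extra laps of small total mass. These laps introduce an error, which we subtract exactly from the main branches. Positivity leaves room for the subtraction. The resulting smooth solution is nondegenerate, so an analytic solution lies nearby.

## 5. Theoretical Analysis

Complete proofs are in the supplementary material.

### 5.1 Non-Identifiability of Action Boundaries

**Theorem 1 (Imitation with Arbitrary Boundaries).** *Fix a finite-state model with factorized visual kernels and $\varepsilon>0$. There is an augmented model $(F,R,\hat K)$ on $\mathbb T$, with $\mu$ equal to Lebesgue measure, such that:*

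1. *$F$, $R$ and $c\mapsto\hat K_c$ are real-analytic, $F'>1$, $R>0$, and each $\hat K_c$ is factorized;*
2. *it imitates the finite-state model for every boundary set $\mathcal B$;*
3. *$\chi(F)\le h+\varepsilon$;*
4. *if the true model is segmental, then $\int\operatorname{dist}(Fc,c)\,dc\le3/D+\varepsilon$.*

If the boundary set of this model is drawn at random in advance, it is independent of the video. Thus no estimator improves on its prior, even with the model known and the whole video observed. Noisy frame labels do not help, since they can be appended as another coordinate. By item 4, the imitation is also slow in the sense of mean displacement, although its action is uniformly distributed.

**Corollary 1.** *If all entries of $P$ are positive, there are analytic $F$, $R$ as in item 1 and an analytic $w:\mathbb T\to\Delta_k^\circ$ with the following property. For every boundary set, conditionally independent draws $s_t\sim w(c_t)$ have exactly the law of the chain.*

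For such chains the visual dynamics may be arbitrary, for example Gaussian on $\mathbb R^n$. The imitation uses $\hat K_c=\sum_sw_s(c)K_s$, which need not be factorized.

### 5.2 The Cost of Removing All Boundaries

**Theorem 2 (Sharp Lyapunov Cost).** *Consider segmental models under the following assumptions:*

- **B1 (Fixed Distinct Dynamics):** *$U$ and the factorized visual kernels $K_a$ are fixed, and the kernels are pairwise distinct.*
- **B2 (Bounded Hazard):** *$\lambda(a,j)\le\alpha/D$ for a fixed $\alpha$.*

*There is a constant $C$, depending only on $\alpha$ and the kernels, such that for $D\ge C$,*

$$
\frac{\log D-2\log\log D-C}{D}\ \le\ \chi^*\ \le\ \frac{\log D+1+\log|U|}{D}.
$$

*The upper bound holds even if the infimum is restricted to analytic circle models.*

**Intuition and Proof Sketch.** The time of a switch carries about $\log D$ nats. The difficulty is that an imitation could try to generate this time with its visual noise. Given the initial action, however, its frames form a Markov chain, so one frame separates past from future. In the true model, the frames on both sides of a given frame reveal a recent switch that this frame alone cannot reveal. That shared information must come from the action.

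In particular, a $\Lambda$-Lipschitz boundary-free imitation in dimension $n_c$ needs $n_c\log\Lambda\ge(1-o(1))\log D/D$. Non-expanding transitions cannot remove all boundaries.

### 5.3 Continuous Actions

The proof in [1] uses injectivity, on bounded functions, of

$$
L_{x_{t+1},x_{t+2}\mid x_t,c_t}\qquad\text{and}\qquad L_{x_{t-2},x_{t-1}\mid x_{t+1},x_{t+2}},\tag{3}
$$

where $L_{y\mid z}f=\int p(\cdot\mid z)f(z)\,dz$. The circle models above do not satisfy this condition. We next show that imposing it on both models does not identify the action.

**Theorem 3 (Independent Actions under Injectivity).** *Fix any boundary set and any $\sigma>0$. There are two augmented models, with frames and actions in $\mathbb T^2$, such that:*

1. *both have analytic positive transition densities and an invertible linear $F$;*
2. *both operators in (3) are injective in both models, for all $t\ge2$;*
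3. *the models have the same video law;*
4. *in each model, two frames determine the action up to root-mean-square error $O(\sigma)$;*
5. *if the actions $c_t,\hat c_t$ of the two models are drawn conditionally independently given a common video, they are independent and uniform.*

*No measurable $H$ makes $(x_{t-1},x_t,c_t)$ and $(x_{t-1},x_t,H(\hat c_t))$ equal in law.*

The last result marks the limit of Theorem 1. In a *stay-or-redraw model*, the action lies in a compact metric space and starts from $\mu$. At each step it is redrawn from $\mu$ with probability $\rho\in(0,1)$ and is otherwise unchanged. Emissions are memoryless, with a jointly continuous positive density $K_c(x')$.

**Theorem 4 (Finiteness Is Necessary).** *Call a circle model smooth expanding if $\mu$ is Lebesgue measure, $F$ and $c\mapsto\hat K_c\in C(\mathcal X^2)$ are $C^\infty$, and $F'>1$. A stay-or-redraw model has a boundary-free smooth expanding imitation if and only if the law of $K_c$ under $\mu$ has finite support.*

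## 6. Summary

When pseudo-state transitions are unknown, the video law of a finite-state action model does not determine where randomness enters, even among analytic models. Under B1 and B2, removing every boundary costs $(1+o(1))\log D/D$ of expansion per frame. Two-frame injectivity does not by itself identify continuous actions either. Guarantees for such models need further restrictions, and a bound on the expansion of the deterministic transition is a natural candidate. Whether Theorem 1 holds with a volume-preserving diffeomorphism in higher dimension is left open.

---

# Supplementary Material

## A. Proof

### A.1 Useful Theorems

**Ruelle's inequality [16].** If a $C^1$ map $F$ of a compact manifold preserves a Borel probability measure $\mu$, its Kolmogorov–Sinai entropy satisfies $h_\mu(F)\le\chi(F)$.

**Hennion's theorem [17].** Let $\mathcal T$ be a bounded operator on a complex Banach space with norm $\|\cdot\|$. Suppose it maps the unit ball to a set that is totally bounded for a weaker norm $|\cdot|$. If $\|\mathcal T^jf\|\le\theta^j\|f\|+C_j|f|$ for all $j$ and $f$, then its essential spectral radius is at most $\theta$. In particular, $(I-z\mathcal T)^{-1}$ is meromorphic on $|z|<1/\theta$.

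### A.2 Proof of Lemma 1

Suppose products of length at least $j_0$ are positive. A *perturbed word* is a product over consecutive phases in which each factor is entrywise within $\theta$ of some $M_b^l$. The empty word is the identity.

For small $\theta$, all perturbed words with length in $[j_0,2j_0)$ are positive. Longer words are products of these, so they are positive too. No unperturbed word has a zero column, since its extensions on the left would inherit it. After decreasing $\theta$, the column sums of perturbed words shorter than $j_0$ are therefore bounded below by a positive constant.

Normalize each column of each perturbed word starting at phase $l$ to have sum one. Let $C^l$ be the closed convex hull of these vectors. It is compact and contains $e_1,\dots,e_m$.

Every matrix within $\theta$ of $M_b^l$ maps $C^{l+1}$ into the closed cone $\mathbb R_+C^l$. For $z\in C^{l+1}$, the images of $z$ under these matrices fill a neighborhood of $M_b^lz$. Hence the normalized sets $M_b^lC^{l+1}$ are compact subsets of the relative interior of $C^l$.

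Choose a finite list of points of $C^l$, beginning with $e_1,\dots,e_m$, whose convex hull contains these sets in its relative interior. Repeat points so that all phases have lists of equal length, and let $V^l$ have the list as its columns. A relative interior point of a polytope is a convex combination of all listed points with positive weights. So there are positive matrices $A_b^l$ with

$$
V^lA_b^l=M_b^lV^{l+1}.\tag{4}
$$

Obtain $B_b^l$ from $A_b^l$ by replacing its first $m$ columns with those of $M_b^l$, padded with zeros. Then $B_b^l$ satisfies (4), and so does the positive matrix $\tilde M_b^l=\tau A_b^l+(1-\tau)B_b^l$ for $0<\tau<1$. Since $\mathbf 1^\top V^l=\mathbf 1^\top$, the sum $\tilde M^l=\sum_b\tilde M^l_b$ has unit column sums.

Let $\tilde\pi^l$ be the unique stationary vector of $\tilde M^l\cdots\tilde M^{l+n-1}$. Uniqueness gives $\tilde M^l\tilde\pi^{l+1}=\tilde\pi^l$. By (4), $V^l\tilde\pi^l$ is fixed by the primitive matrix $M^l\cdots M^{l+n-1}$. Its entries sum to one, so it equals $\pi^l$. Repeated use of (4) in (1) shows that the two sources have the same law.

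At $\tau=0$, the first $m$ states form a closed set that is reachable from every other state. The only stationary vector is then $(\pi^l,0)$. Hence $\tilde\pi^l\to(\pi^l,0)$ as $\tau\to0$, and the claims about $h^l,d^l$ follow by continuity. ∎

### A.3 Proof of Lemma 2

Each step is performed for all phases at once. We omit the phase and mark objects of the next phase by $+$. Put $N=4m(k+1)$, and let $\sum_r$ range over $r=0,\dots,N-1$.

**Step 1: a smooth solution.** Consider the intervals $[1,3],[5,7],\dots,[N-3,N-1]$. Call the first $m$ of them *main intervals* $J_1,\dots,J_m$. Call the others *spare intervals* $J_{ib}$, indexed by $i\in[m]$ and $b\in[k]$. Let $t_i$ be the left endpoint of $J_i$.

Fix linearly independent $\omega^1,\dots,\omega^k\in\Delta_k^\circ$. For small $\delta>0$, choose smooth $N$-periodic functions as follows.

- $Q:\mathbb R\to\Delta_m$ equals $e_i$ on $J_i$ and on every $J_{ib}$. It is a vertex outside a set of measure at most $\delta$ per period.
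- $\Omega:\mathbb R\to\Delta_k^\circ$ equals $\omega^b$ on $J_{ib}$.
- $\sigma_i\ge0$ satisfies $\sum_r\sigma_i(y+r)=1$. On $[0,N]$ it is supported in $J_i$ and equals the indicator of $[t_i,t_i+1]$ outside a set of measure $\delta$. The difference of a smooth step and its unit translate provides such a function.

For any smooth $z:\mathbb T\to\Delta_m$ with mean $\pi^+$, define

$$
E_b(y)=\delta\sum_r\Omega_b(y+r)Q(y+r),
$$
$$
p_b(y)=\delta\,\Omega_b(y)+\sum_i\sigma_i(y)\big(M_bz(y)-E_b(y)\big)_i.
$$

The parentheses are positive when $N\delta$ is smaller than every matrix entry. Since $z$ and $E_b$ are $1$-periodic, and $Q=e_i$ on the support of $\sigma_i$,

$$
\sum_rp_b(y+r)Q(y+r)=M_bz(y).\tag{5}
$$

Let $p=\sum_bp_b$ and $\gamma(y)=\int_0^yp$. Summing (5) over symbols and coordinates gives $\sum_rp(y+r)=1$. Thus $\delta\le p<1$ and $\gamma(y+N)=\gamma(y)+1$.

Define $q=Q\circ\gamma^{-1}$. This smooth $1$-periodic function **does not depend on $z$**. Indeed, $p=\delta$ off the main intervals, and $\int_{J_i}p$ depends on $z$ only through its mean. So changing $z$ changes $\gamma$ only inside the main intervals, on each of which $Q$ is constant. By (5), $\int q=\int_0^NpQ=M\pi^+=\pi$.

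We have now defined $q$ at every phase, and we take $z=q^+$. Let $F=\gamma^{-1}\bmod1$ and $w_b=(p_b/p)\circ\gamma^{-1}$. Then $F'>1$ and

$$
\mathcal Lf(y)=\sum_rp(y+r)f(\gamma(y+r)).
$$

Equation (5) becomes $\mathcal L(w_bq)=M_bq^+$.

**Step 2: expansion and displacement.** As $\delta\to0$, the arc $\gamma(J_i)$ converges to $I_i$ at every phase. Consequently $p$ converges in measure on $[0,N]$ to the function that equals $M_{ij}$ on $t_i+I_j^+$ and vanishes elsewhere. On $[t_i,t_i+1]$, the function $\gamma$ converges uniformly to the $i$-th inverse branch of the skeleton. By bounded convergence,

$$
\int\log F'=-\int_0^Np\log p\ \to\ h^l,
$$
$$
\int\operatorname{dist}(Fu,u)\,du=\int_0^Np(y)\operatorname{dist}(y,\gamma(y))\,dy\ \to\ d^l.
$$

**Step 3: weights for the stochastic transition.** We find a measurable $\psi$, with values in a compact subset of $\Delta_m^\circ$, such that

$$
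\int w_bq\,\psi_j=\pi_j^+M_be_j\quad\text{for all }b,j.\tag{6}
$$

Start with $\psi=q^+\circ F$. The left side of (6) is then $M_b\int q^+q_j^+$. Since $q^+$ is a vertex outside a set of measure $\delta^2$, equation (6) holds up to $O(\delta^2)$.

Each spare arc $\gamma(J_{ib})$ has length $2\delta$. On it, $(q,w)=(e_i,\omega^b)$, and $F$ winds affinely twice around the circle. We may therefore replace $\psi$ by $\pi^+$ on these arcs without changing the integrals. Next replace $\psi$ by $(1-\delta^2)\psi+\delta^2\pi^+$ everywhere. The errors remain $O(\delta^2)$.

The vectors $e_i\otimes\omega^b$ form a basis of $\mathbb R^{mk}$ that does not depend on $\delta$. For each $j$, there are thus unique constants of size $O(\delta)$, one per spare arc, whose addition to $\psi_j$ cancels the error. The errors sum to zero over $j$, because $\int w_bq=M_b\pi^+$. So the corrections sum to zero as well. For small $\delta$ they preserve positivity, since $\pi^+$ is a fixed positive vector.

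Fix $\delta$ small enough for Steps 2 and 3.

**Step 4: an analytic solution.** An overline denotes a Fejér mean, and limits refer to its order tending to infinity. Fejér means preserve averages and stay in the closed convex hull of the values. They converge in $C^1$ for smooth functions and in $L^1$ for bounded ones. Define $\bar\gamma$ by applying this operation to the $N$-periodic function $\gamma(y)-y/N$ and adding back $y/N$.

*The map.* Let $\Phi(u)=\int_0^uq$ and $\bar\Phi(u)=\int_0^u\bar q$. Integrating $\mathcal Lq=Mq^+$ gives

$$
\sum_r\Phi(\gamma(y+r))=M\Phi^+(y)+v
$$

for a constant vector $v$. Since $\sum_r(QQ^\top)(y+r)\succeq I$, we can fix an $N$-periodic trigonometric polynomial $\beta$ so close to $Q$ that $G(y)=\sum_r(Q\beta^\top)(y+r)$ is always invertible. For $\xi\in\mathbb R^m$, put

$$
H(y,\xi)=\sum_r\bar\Phi\big(\bar\gamma(y+r)+\beta(y+r)^\top\xi\big)-M\bar\Phi^+(y)-v.
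$$

This function is analytic. It is $1$-periodic in $y$, because a unit shift adds $\pi$ to both the sum and $M\bar\Phi^+$. On $\mathbb T\times\{|\xi|\le1\}$ it converges in $C^1$ to a function $H_\infty$ with $H_\infty(y,0)=0$ and $\partial_\xi H_\infty(y,0)=G(y)$.

For large orders, $\xi\mapsto\xi-G(y)^{-1}H(y,\xi)$ is therefore a contraction of a fixed small ball, uniformly in $y$. Its unique fixed point $\xi(y)$ is $1$-periodic and tends uniformly to zero. It is analytic by the implicit function theorem, and $\xi'=-(\partial_\xi H)^{-1}\partial_yH\to0$ uniformly.

Set $\tilde\gamma=\bar\gamma+\beta^\top\xi$. It converges to $\gamma$ in $C^1$, so $0<\tilde\gamma'<1$ for large orders. Thus $\tilde F=\tilde\gamma^{-1}\bmod1$ is analytic and expanding, and the two integrals of Step 2 converge to their values for $F$. Differentiating $H(y,\xi(y))=0$ gives $\tilde{\mathcal L}\bar q=M\bar q^+$.

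*The emissions.* Define

$$
\eta_b=M_b\bar q^+-\tilde{\mathcal L}(\bar w_b\bar q),\qquad S=\tilde{\mathcal L}(\bar q\bar q^\top).
$$

The errors $\eta_b$ are analytic, sum to zero, and tend uniformly to zero. The matrix $S$ tends uniformly to $\mathcal L(qq^\top)\succeq\delta I$. Put

$$
\tilde w_b=\bar w_b+\bar q^\top\big[(S^{-1}\eta_b)\circ\tilde F\big].
$$

These functions are analytic, sum to one, and are positive for large orders. The identity $\tilde{\mathcal L}(f\cdot g\circ\tilde F)=(\tilde{\mathcal L}f)\,g$ yields $\tilde{\mathcal L}(\tilde w_b\bar q)=M_b\bar q^+$.

*The stochastic transition.* Substitute $(\tilde w,\bar q,\bar\psi)$ into (6). The errors tend to zero and sum to zero over $j$. The Gram matrix of the $mk$ functions $\tilde w_b\bar q_i$ converges to that of the functions $w_bq_i$. The latter is invertible because of the spare arcs.

Add to each $\bar\psi_j$ the unique linear combination of the $\tilde w_b\bar q_i$ that cancels its error. These corrections tend uniformly to zero and sum to zero over $j$. For large orders we obtain an analytic $\tilde\psi:\mathbb T\to\Delta_m^\circ$ that satisfies (6) exactly. Define

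$$
R(u,y)=\sum_j\tilde\psi_j(u)\,\bar q_j^+(y)/\pi_j^+.
$$

This is an analytic positive transition density, and (6) gives $\mathcal R(\tilde w_b\bar q)=M_b\bar q^+$.

Thus $(\tilde F,R,\tilde w,\bar q)$ satisfies (2). Summing (2) over symbols and coordinates gives $\tilde{\mathcal L}1=\mathcal R1=1$, so both transitions preserve Lebesgue measure. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

**Reduction to symbols.** Let $K^l_{\rm av}=k^{-1}\sum_sK_s^l$. By compactness, for small $\theta>0$ the transition densities

$$
\check K_b^l=\frac{K_b^l-\theta K^l_{\rm av}}{1-\theta}
$$

are positive. With $W_{sb}=(1-\theta)\mathbf 1_{s=b}+\theta/k$, we have $K_s^l=\sum_bW_{sb}\check K_b^l$.

The video can therefore be generated in two stages. First draw symbols $b_{t,l}\sim W_{s_t,\cdot}$, independently given the states. Then draw coordinate $l$ of $x_t$ from $\check K^l_{b_{t,l}}(x_{t-1},\cdot)$. It suffices to reproduce the law of the symbols.

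Put $\overleftarrow P_{ij}=\pi_iP_{ij}/\pi_j$. The symbols form the source with $\pi^l=\pi$ and

$$
M_b^l=\operatorname{diag}(W_{\cdot b})\ \ (l<n),\qquad M_b^n=\operatorname{diag}(W_{\cdot b})\overleftarrow P.
$$

Long products are positive, since $W>0$ and $P$ is primitive. Apply Lemma 1 and then Lemma 2.

**The imitation.** Let $G_1$ be the identity and $G_{l+1}=F_l\circ G_l$. Define

$$
F=G_{n+1},\qquad R(c,\cdot)=R_n(G_nc,\cdot),\qquad \hat K_c^l=\sum_bw_b^l(G_lc)\,\check K_b^l.
$$

Both transitions preserve Lebesgue measure, and item 1 holds.

Fix a boundary set, and list the points $G_lc_t$ in time order as $u_1,u_2,\dots$. They form a Markov chain with a uniform start. Its $i$-th step acts on densities by an operator $\mathcal T_i$, which is the $\mathcal L$ or the $\mathcal R$ of that phase. Symbols are drawn independently from $w^i(u_i)$, so

$$
\Pr(b_1,\dots,b_T)=\int\mathcal T_T\Big(w^T_{b_T}\cdots\mathcal T_2\big(w^2_{b_2}\mathcal T_1(w^1_{b_1}\cdot1)\big)\Big).
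$$

Write $1=\mathbf 1^\top q^1$ and apply (2) repeatedly. The result is (1), whatever the boundary set. This proves item 2.

Every $F_l$ preserves Lebesgue measure. Hence the exponents add under composition, and the mean displacements are subadditive. In the original source, $h^l=d^l=0$ for $l<n$ and $h^n=h$. Sufficiently small errors in the two lemmas give item 3.

For item 4, it remains to show $d^n\le3/D$. Order the states by label and then by age. The skeleton has three kinds of pieces.

- Label changes and moves from age $j_{\max}-1$ to $j_{\max}$ have total mass at most $2/D$. They move a point by at most $1/2$.
- Other increases of age connect adjacent arcs of length at most $1/D$. They move a point by at most $2/D$.
- A self-transition at $(a,j_{\max})$ stretches a subarc onto its own arc. It moves a point by at most $\pi_{(a,j_{\max})}\lambda(a,j_{\max})\le1/D$.

The mean displacement is thus at most $1/D+2/D$. ∎

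**Proof of Corollary 1.** For small $\theta$, the matrix $W^{-1}P$ is positive and stochastic. Insert variables $j_t$ into the chain, moving from $s_t$ to $j_t$ by $W$ and from $j_t$ to $s_{t+1}$ by $W^{-1}P$. Then $(M_b)_{ij}=\Pr(j_{t-1}=i,\ s_t=b\mid j_t=j)$ defines a positive one-phase source with the law of $(s_t)$. Apply Lemma 2 and the calculation above. ∎

### A.5 Proof of Theorem 2

**Upper bound.** Given $s_t$, the next state is determined by whether the label changes and, if so, by the new label. With $H_2$ denoting binary entropy,

$$
h\le H_2(1/D)+\frac{\log|U|}{D}\le\frac{\log D+1+\log|U|}{D}.
$$

Theorem 1 gives $\chi^*\le h$.

**An inequality for every imitation.** Fix a boundary-free imitation and a block length $L\ge2$. For $t\ge0$, write

$$
X_t^-=x_{t+1:t+L-1},\qquad Z_t=(x_{0:t},x_{t+L}),\qquad X_t^+=x_{t+L+1:t+2L}.
$$

We claim that

$$
L\,h_\mu(F)\ \ge\ \inf_{t\ge0}I(X_t^-;X_t^+\mid Z_t).\tag{7}
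$$

Choose a finite partition of the action space such that $\|\log\hat K_c-\log\hat K_{c'}\|_\infty\le\varepsilon$ whenever $c,c'$ share a cell. Let $\Xi_T$ record the cells of $c_1,\dots,c_T$. Two initial actions with the same record give densities of $x_{1:T}$, conditional on $x_0$, whose ratio is at most $e^{T\varepsilon}$. Therefore

$$
I(c_1;x_{1:T}\mid x_0)\le H(\Xi_T)+T\varepsilon\le T\big(h_\mu(F)+\varepsilon+o(1)\big).
$$

Let $T$ be a multiple of $L$. Reveal the video block by block, with the last frame of each block first. The chain rule gives

$$
I(c_1;x_{1:T}\mid x_0)\ge\sum_{t=0,L,\dots,T-L}I(c_1;X_t^-\mid Z_t).
$$

Given $c_1$, the frames are Markov. So $X_t^-$ and $X_t^+$ are independent given $(c_1,Z_t)$, and each summand is at least $I(X_t^-;X_t^+\mid Z_t)$. Letting $T\to\infty$ and then $\varepsilon\to0$ proves (7).

The right side of (7) depends only on the video law, so we may evaluate it in the true model. Extend the stationary chain to time zero, and let $a_t$ be its label. Take $L=\lceil\log^2D\rceil$ and $Y=a_{t+L}$. Choose $\kappa>0$ with $\kappa\le K_a\le1/\kappa$ for all $a$. The estimates below are uniform in $t$.

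**Both sides reveal $Y$.** For $a\ne a'$, put $\varrho(x)=\int\sqrt{K_aK_{a'}}(x,x')\,\nu(dx')\le1$. By B1, $\int(1-\varrho)\,d\nu\ge\delta_0$ for a constant $\delta_0>0$.

Consider two transitions governed by $a$, from any starting frame $x$. The expected square root of the likelihood ratio of $a'$ to $a$ is

$$
\int\sqrt{K_aK_{a'}}(x,x')\,\varrho(x')\,\nu(dx')\le1-\kappa\delta_0.
$$

By Markov's inequality, maximum likelihood on $2\ell$ transitions with a constant label errs with probability at most $|U|(1-\kappa\delta_0)^\ell$. Choose $\ell=O(\log D)$ to make this at most $1/D$. For large $D$, we have $2\ell\le L-2$.

Let $Y^-$ be this estimator on the last $2\ell$ transitions inside $X_t^-$. Let $Y^+$ be the estimator on the first $2\ell$ transitions inside $X_t^+$. In either window, some label differs from $Y$ with probability at most $(2\ell+1)/D$. Conditioning on the state path gives $\Pr(Y^\pm\ne Y)=O(\log D/D)$. By Fano's inequality, $H(Y\mid Y^\pm)=O(\log^2D/D)$. Hence

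$$
\begin{aligned}
I(X_t^-;X_t^+\mid Z_t)&\ge I(Y^-;Y^+\mid Z_t)\\
&\ge H(Y\mid Z_t)-H(Y\mid Y^-)-H(Y\mid Y^+)\\
&\ge H(Y\mid Z_t)-O(L/D).
\end{aligned}\tag{8}
$$

**The separating frame does not reveal $Y$.** Let $\mathcal E=\{Y\ne a_t\}$. By B2, $\Pr(\mathcal E\mid x_{0:t},s_t)\le\alpha L/D$. Given $x_{0:t}$ and the state path, the density of $x_{t+L}$ lies in $[\kappa,1/\kappa]$. Bayes' rule therefore gives

$$
\Pr(\mathcal E\mid Z_t,s_t)\le\frac{\alpha L}{\kappa^2D}.
$$

Let $V$ count the label changes in these $L$ steps. Then $\mathbb EV=L/D$, and B2 gives $\mathbb E[V(V-1)]\le\alpha L^2/D^2$. Thus

$$
\Pr(\mathcal E)\ge\Pr(V=1)\ge\mathbb EV-\mathbb E[V(V-1)]\ge\frac LD\Big(1-\frac{\alpha L}D\Big).
$$

Keeping only the contribution of $\mathcal E$ to the conditional entropy yields

$$
H(Y\mid Z_t)\ge H(Y\mid Z_t,s_t)\ge\frac LD\Big(1-\frac{\alpha L}D\Big)\log\frac{\kappa^2D}{\alpha L}.
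$$

Together with (7) and (8), this gives $h_\mu(F)\ge(\log D-2\log\log D-O(1))/D$. Ruelle's inequality completes the proof. ∎

### A.6 Proof of Theorem 3

Let $A=\begin{pmatrix}2&1\\1&1\end{pmatrix}$. For each $B\in\{A,A^{-1}\}$, define a model modulo $\mathbb Z^2$ by

$$
c_t=Bc_{t-1}+\eta_t,\qquad x_t=B^{-1}x_{t-1}+c_t+\epsilon_t.
$$

Here $x_0,c_1$ are uniform and $\epsilon_t\sim\mathcal N(0,\sigma^2B^{-1})$. The jump $\eta_t$ is standard Gaussian for $t\in\mathcal B$ and zero otherwise. All these variables are independent.

Item 1 holds because wrapped Gaussian densities are analytic and positive. The estimator $x_t-B^{-1}x_{t-1}$ proves item 4. In both models $B^{-1}=CC^\top$ for a unimodular integer matrix $C$. So the visual variable $v_t=C^{-1}x_t$ has independent noise coordinates, as in HAL.

**Equal laws.** Since $B+B^{-1}=3I$, for $t\ge2$,

$$
\zeta_t:=x_t-3x_{t-1}+x_{t-2}=\eta_t+\epsilon_t-B\epsilon_{t-1}.\tag{9}
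$$

Before reduction modulo $\mathbb Z^2$, the right side is a centered Gaussian process. Its covariance is $(\mathbf 1_{t\in\mathcal B}+3\sigma^2)I$ at lag zero, $-\sigma^2I$ at lag one, and zero at larger lags. These values do not depend on $B$. The pair $(x_0,x_1)$ is uniform and independent of all the noises, and together with $\zeta$ it determines the video. This proves item 3.

Recursion (9) is invertible over the integers. Hence every pair of consecutive frames is also uniform and independent of the noises.

**Injectivity.** The linear part of the passage from $(x_t,c_t)=(x,c)$ to the next two frames is

$$
x'=B^{-1}x+Bc,\qquad x''=B^{-1}x'+B^2c.
$$

This is an automorphism of $\mathbb T^4$. Running (9) backward likewise expresses $(x_{t-2},x_{t-1})$ as an automorphism of $(x_{t+1},x_{t+2})$ plus independent Gaussian noise. Each operator in (3) therefore permutes Fourier coefficients and multiplies them by nonzero numbers. This proves item 2.

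**Independence.** In each model, the law of the noises given the video depends only on $\zeta$. In the coupling of item 5, the pair $(x_0,x_1)$ is thus uniform given both noise sequences. The same then holds for $(x_{t-1},x_t)$. Put

$$
y=x_t-A^{-1}x_{t-1},\qquad \hat y=x_t-Ax_{t-1}.
$$

Since $\det(A-A^{-1})=-5$, this defines a surjective endomorphism of $\mathbb T^4$. So $(y,\hat y)$ is uniform given the noises. It follows that $(c_t,\hat c_t)=(y-\epsilon_t,\hat y-\hat\epsilon_t)$ is uniform, which proves item 5.

Finally, condition on the two frames. The law of $c_t$ is a wrapped Gaussian centered at $y$, which is an injective function of $y$. The law of $H(\hat c_t)$ depends only on $\hat y$. Since $y$ and $\hat y$ are independent and uniform, these conditional laws cannot agree almost surely. ∎

### A.7 Proof of Theorem 4

If the support is a single point, use the doubling map and a constant kernel. If it is finite and larger, $K_{c_t}$ is a finite Markov chain with positive transitions. Theorem 1 then applies, with $\mathcal X$ treated as one coordinate.

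Now suppose the support is infinite and a boundary-free smooth expanding imitation exists. Choose infinitely many distinct densities in the support. By Baire's theorem, some continuous $f:\mathcal X\to(1,2)$ has different integrals against all of them. Then the law of $\varphi(c)=\int fK_c\,d\nu$ has infinite support. For small complex $z$, put

$$
G(z)=\sum_{T\ge1}z^T\,\mathbb E\prod_{t=1}^Tf(x_t).
$$

**The imitation makes $G$ meromorphic.** We adapt the standard estimate for expanding maps to include the visual variable. On $C^r(\mathbb T;C(\mathcal X))$, with norm $\|g\|_r=\sum_{i\le r}\|\partial_u^ig\|_\infty$, define

$$
\mathcal Tg(u,x')=f(x')\int\big(\mathcal Lg(\cdot,x)\big)(u)\,\hat K_u(x,x')\,\nu(dx).
$$

The $T$-th coefficient of $G$ is $\iint\mathcal T^T1$.

Let $\Lambda=\min F'>1$ and $C_0=2\max\hat K$. The top-order term of $\partial_u^r\mathcal Lg$ is $\mathcal L((F')^{-r}\partial_u^rg)$, and $\mathcal L1=1$. Therefore

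$$
\|\mathcal Tg\|_r\le C_0\Lambda^{-r}\|g\|_r+C_r\|g\|_{r-1}.
$$

Since $\mathcal T$ is bounded for $\|\cdot\|_{r-1}$, iteration gives the inequality in Hennion's theorem with $\theta=C_0\Lambda^{-r}$.

On the unit ball, the $u$-derivatives of $\mathcal Tg$ of order below $r$ are uniformly bounded, uniformly Lipschitz in $u$, and equicontinuous in $x'$. The Arzelà–Ascoli theorem gives total boundedness for $\|\cdot\|_{r-1}$. Thus $G$ is meromorphic on $|z|<\Lambda^r/C_0$ for every $r$, and hence on $\mathbb C$.

**The true model forbids this.** Splitting time at the redraws gives

$$
G=\frac{S}{1-\rho S},\qquad S(z)=\sum_{\ell\ge1}z^\ell(1-\rho)^{\ell-1}\int\varphi^\ell\,d\mu=z\int\frac{d\mu}{\varphi^{-1}-(1-\rho)z}.
$$

So $S=G/(1+\rho G)$ is meromorphic on $\mathbb C$. Hence the Cauchy transform of the law of $1/\varphi$ extends meromorphically across $[1/2,1]$. By Stieltjes inversion, that law has no mass on any open interval free of poles. Its support is therefore finite, a contradiction. ∎

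## B. Discussion of the Identification Results

**HAL's assumptions.** Because $x_t=g(v_t)$, we read the density assumption A1 of [1] as a condition on frames and actions. We use A2 in the two-frame form (3) that appears in the proof there.

We impose neither A3 nor the joint invertibility used with A4. Assumption A3 requires the law of $x_t$ given $(v_t,c_t)$ to vary with $c_t$, which is impossible under noiseless mixing. Joint invertibility makes the action an exact function of two frames, which positive visual kernels rule out for a nonconstant action. Our theorems therefore do not contradict the conditional statements of [1]. They limit extensions of those statements to models with positive visual noise.

**Boundaries and labels.** Theorem 1 concerns boundaries in HAL's sense, as times of stochastic transition. It does not say that labels cannot be estimated. Indeed, the proof of Theorem 2 estimates them from $O(\log D)$ frames.

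**The maps used.** The circle maps are non-invertible, and our upper bound controls their average expansion rather than their Lipschitz constant. The maps in Theorem 3 are invertible, but their actions are slow only in the sense that stochastic transitions may be arbitrarily rare.
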